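# Limits of Adaptive Stepsizing for SGLD: First Order for Softmax Networks with Gaussian Priors, Every Order under a Bracket Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive-stepsize stochastic gradient Langevin dynamics (SGLD) picks a scalar step in $[mh,Mh]$ after seeing the current minibatch, and weights each sample by that step. Its known bias bound is $O(h)$. We ask what the best stepsize rule can achieve. For smooth dissipative finite-sum models whose minibatch noise satisfies a quantitative Hörmander bracket condition, we construct for every $p$ a rule with total variation bias $O(h^p)$. The update and the weights are unchanged, and only two stepsizes are used. In contrast, suppose that some direction feels only a Gaussian prior, as in any softmax network with an isotropic Gaussian prior. Then every rule has bias at least $ch$, whatever its memory. Both cases occur in Bayesian logistic regression.

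## 1 Introduction

Posterior sampling in Bayesian neural networks (BNNs) often relies on SGLD [3], whose bias is of first order in the stepsize [4]. Rajpal, Leimkuhler and Jiang [1] proposed SA-SGLD, which sets a scalar stepsize by monitoring the minibatch gradients and compensates by reweighting. They bound its bias by $O(h)$ and suggest studying other monitor functions. Their monitor reads the same minibatch that drives the step, so the stepsize is correlated with the gradient noise. Their proof treats this correlation as an error term.

We show that the correlation can instead cancel the bias to every order, including the bias of the Euler discretization. This holds for smooth dissipative finite-sum models in which the noise fields and their Lie brackets span the parameter space, in a quantitative almost-everywhere sense. The noise covariance can have rank two in any dimension. We also prove that no rule beats first order along a direction that feels only a Gaussian prior. With many such directions, even the leading constant of the second-moment bias can barely be improved.

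## 2 Background

### 2.1 Stochastic Gradient MCMC

The target is $\pi\propto e^{-U}$ on $\mathbb R^d$, at temperature one. There are finitely many minibatches $i$, with gradient estimates $G_i$. We write $\mathbb E_i$ for the uniform average over minibatches, so $\mathbb E_iG_i=\nabla U$. The *noise fields* are $X_i=G_i-\nabla U$. SGLD is the iteration

$$\theta_{n+1}=\theta_n-\Delta t_{n+1}G_{i_n}(\theta_n)+\sqrt{2\Delta t_{n+1}}\,\varepsilon_{n+1},\tag{1}$$

with a fixed $\theta_0$, independent uniform minibatches $i_n$ and independent standard Gaussians $\varepsilon_n$.

Put $V(\theta)=1+|\theta|^2$. For a signed measure, $\|\mu\|=\int d|\mu|$ and $\|\mu\|_V=\int V\,d|\mu|$. Constants $c,C>0$ never depend on $h$ or $n$.

### 2.2 Adaptive and Higher-Order SGMCMC

Stepsize adaptation by time rescaling was developed for Langevin dynamics in [5, 2]. Known ways to raise the order change other parts of the algorithm. Richardson–Romberg extrapolation uses signed weights [6]. Random reshuffling reduces the minibatch error but leaves the Euler error [7]. With exact gradients, modified drifts reach any order [9].

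Recently, Ye et al. [8] obtained second-order bias for general stochastic gradients by adding a covariance correction to the Leimkuhler–Matthews integrator. Their mean square error after $n$ steps is $O(n^{-4/5})$, against $O(n^{-2/3})$ for SGLD [4]. Exact subsampling methods exist outside the Langevin family [10]. We know of no earlier result that raises the order of (1) by stepsize selection alone, or that bounds the order over all stepsize rules.

### 2.3 SA-SGLD and General Stepsize Rules

Fix $0<m<M$. SA-SGLD takes $\Delta t_{n+1}=h\psi(\zeta_{n+1})$. Here $\psi$ has values in $[m,M]$, and $\zeta_{n+1}$ is a moving average of squared gradient norms that includes $|G_{i_n}(\theta_n)|^2$. The estimator is

$$\mathcal A_n(f)=\frac{\sum_{k=1}^n\Delta t_kf(\theta_k)}{\sum_{k=1}^n\Delta t_k}.\tag{2}$$

We keep (1) and (2). A *rule* is any way of choosing $\Delta t_{n+1}\in[mh,Mh]$ from the past, the current minibatch $i_n$ and independent randomness. It may know the whole model, but it does not see $\varepsilon_{n+1}$. A rule is *lagged* if it does not see $i_n$ either. SA-SGLD with any monitor function is a rule. The optimal bias is

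$$\mathfrak b(h)=\inf_{\text{rules}}\ \sup_{|f|\le1}\ \limsup_{n\to\infty}|\mathbb E\mathcal A_n(f)-\pi(f)|.$$

## 3 Methodology

**Assumptions.** Let $\mathcal E$ be the algebra of smooth functions for which each derivative, including that of order zero, is bounded by some $Ce^{C|\theta|}$. We use the same symbol for vector fields.

**(A)** Each $G_i$ is Lipschitz and lies in $\mathcal E$, and $\langle\theta,\nabla U(\theta)\rangle\ge a|\theta|^2-b$ for some $a>0$ and $b\ge0$.

Choose a finite family $\mathcal Y$ of noise fields and their iterated Lie brackets. Set $\Sigma=\sum_{Y\in\mathcal Y}YY^\top$ and $D=\det\Sigma$. We use two quantitative forms of Hörmander's condition [14], each required for some choice of $\mathcal Y$.

**(H)** For some $\gamma>0$, $\operatorname{vol}\{y\in B(x,1):D(y)\le t\}\le Ce^{C|x|}t^\gamma$ for all $x$ and all $t>0$.

**(H+)** $D(x)\ge ce^{-C|x|}$ for all $x$.

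Condition (H+) implies (H). Condition (H) allows $D$ to vanish on hypersurfaces.

**Operators.** Let $P_{i,t}$ be the kernel of one step of size $t$ with minibatch $i$. Its Taylor coefficients in $t$ are

$$A_{j,i}=\frac1{j!}(\Delta-g\cdot\nabla)^j\Big|_{g=G_i(\theta)}.$$

We identify vector fields with first-order operators, and define

$$\mathcal L=\Delta-\nabla U\cdot\nabla,\qquad A_2=\mathbb E_iA_{2,i},\qquad \mathcal B=\mathcal L^2-A_2 .$$

Thus $A_{1,i}=\mathcal L-X_i$. A dagger denotes the formal adjoint in $L^2(\pi)$. The operators $\partial_j^\dagger=-\partial_j+\partial_jU$ commute, and $\mathcal L^\dagger=\mathcal L$.

A *divergence* is a function $\nabla^\dagger\!\cdot J=\sum_j\partial_j^\dagger J_j$ with $J\in\mathcal E$. If a differential operator has coefficients in $\mathcal E$ and no zeroth-order term, its adjoint maps $\mathcal E$ to divergences.

**The rule.** We take the step $Mh$ with probability $q_i(\theta)$, and $mh$ otherwise. To find $q_i$, we prescribe the unnormalized stationary density $r_i^s$, relative to $\pi$, of being at $\theta$ and choosing the step $sh$ given minibatch $i$. Write

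$$r_i^M=\frac{\eta-mw}{M(M-m)}+\frac{u_i}{M-m},\qquad r_i^m=\frac{Mw-\eta}{m(M-m)}-\frac{u_i}{M-m},\qquad\mathbb E_iu_i=0.\tag{3}$$

The sum $\nu=r_i^m+r_i^M$ does not depend on $i$. The moments $z_{j,i}=m^jr_i^m+M^jr_i^M$ satisfy

$$z_{1,i}=w+u_i,\qquad z_{2,i}=\eta+(m+M)u_i.$$

As formal series in $h$, correctness of the weighted output and stationarity read

$$\mathbb E_i\sum_{j\ge0}h^jA_{j,i}^\dagger z_{j+1,i}=1,\qquad\mathbb E_i\sum_{j\ge1}h^{j-1}A_{j,i}^\dagger z_{j,i}=0.\tag{4}$$

Substitute $w=1+\sum_{k\ge1}h^kw_k$, $u_i=\sum_{k\ge1}h^ku_{k,i}$ and $\eta=\sum_{k\ge0}h^k\eta_k$. Both equations hold at order $h^0$. At order $h^k$ they become

$$w_k+\mathcal L\eta_{k-1}=F_k,\qquad \mathcal Lw_k+A_2^\dagger\eta_{k-1}-\mathbb E_iX_i^\dagger u_{k,i}=S_k .$$

Stage $k$ of the construction solves these for $(w_k,u_{k,i},\eta_{k-1})$. The functions $F_k,S_k\in\mathcal E$ involve only earlier stages, and $F_1=S_1=0$. Moreover $S_k$ is a divergence, because $A_{j,i}$ has no zeroth-order term for $j\ge1$. Eliminating $w_k$ leaves

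$$\mathcal B^\dagger\eta_{k-1}+\mathbb E_iX_i^\dagger u_{k,i}=\mathcal LF_k-S_k.\tag{5}$$

The right side is a divergence, so under (A) and (H) Lemma 1 below solves (5). At stage 1 we apply the lemma to the divergence $-\frac{m+M}2\mathcal B^\dagger1$, and obtain $|\eta_0-\frac{m+M}2|\le\frac{M-m}4$.

At $h=0$ we then have $r_i^M\ge1/(4M)$ and $r_i^m\ge1/(4m)$. Hence the ratio $q^0=r_i^M/\nu|_{h=0}$, which does not depend on $i$, takes values in some $[\kappa,1-\kappa]$ with $\kappa>0$.

The *rule of depth $K$* truncates the series after stage $K$ and uses

$$q_i=\begin{cases}r_i^M/\nu&\text{if }\nu>0\text{ and }|r_i^M/\nu-q^0|\le\sqrt h,\\ q^0&\text{otherwise.}\end{cases}\tag{6}$$

Depth $0$ means $w=1$, $u_i=0$ and $\eta=\frac{m+M}2$. It needs no bracket condition.

## 4 Theoretical Results

Appendix B contains the proofs.

**Lemma 1 (Solvability).** *Assume (A) and (H). For every $J\in\mathcal E$ and $\epsilon>0$ there are $\eta,u_i\in\mathcal E$ with $|\eta|\le\epsilon$, $\mathbb E_iu_i=0$ and*

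$$\mathcal B^\dagger\eta+\mathbb E_iX_i^\dagger u_i=\nabla^\dagger\!\cdot J.$$

*Under (H+) one can take $\eta=0$, with each $u_i$ a polynomial in $1/D$, $J$, the $G_j$ and their derivatives.*

**Lemma 2 (Ergodicity).** *Assume (A). Consider a two-valued rule with $|q_i-q^0|\le\sqrt h$ and $\kappa\le q^0\le1-\kappa$. Put $\delta=1$ if $q^0$ is constant, and $\delta=h^{4dM/m}$ otherwise. For small $h$, the kernel $P$ of $(\theta_n)$ has a unique invariant law $\nu_h$, and*

$$\|\mu P^k\|\le Ce^{-c\delta hk}\|\mu\|_V\quad\text{whenever }\mu(\mathbb R^d)=0.\tag{7}$$

*Let $\widetilde Pf(\theta)=\mathbb E_\theta[\Delta t_1f(\theta_1)]/h$, and let $\pi_h$ be $\nu_h\widetilde P$ normalized to mass one. For $|f|\le1$, we have $\mathcal A_n(f)\to\pi_h(f)$ almost surely and*

$$\mathbb E|\mathcal A_n(f)-\pi_h(f)|^2\le\frac{CV(\theta_0)}{n\delta h}.\tag{8}$$

**Theorem 1 (Bias of every order).** *Assume (A). For each $p\ge1$ there are $C,h_0>0$ such that the following hold for $h\le h_0$.*

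1. *With no further assumption, $\mathfrak b(h)\le Ch$.*
2. *Under (H), the rule (6) of a suitable fixed depth satisfies $\|\pi_h-\pi\|\le Ch^p$. Hence $\mathfrak b(h)\le Ch^p$.*
3. *Under (H+), the rule also satisfies, for all measurable $|f|\le1$,*
$$\mathbb E|\mathcal A_n(f)-\pi(f)|^2\le C\Big(h^{2p}+\frac{V(\theta_0)}{nh}\Big).$$
*It can be simulated so that, with probability $1-O(\sqrt h)$, a step uses only the minibatch gradient and coins of fixed bias. The other steps also evaluate finitely many derivatives of all the $G_j$ at the current point.*

Taking $h=n^{-1/(2p+1)}$ in part 3 gives mean square error $O(n^{-2p/(2p+1)})$. The exponent can be made arbitrarily close to the Monte Carlo exponent $1$.

The next theorem does not assume (A).

**Theorem 2 (First-order barrier).**

1. *Let $v$ be a unit vector and $x=\langle v,\theta\rangle$. Suppose that $\langle v,G_i(\theta)\rangle=x+\xi_i$ for constants $\xi_i$ with mean $0$ and variance $\sigma^2$. There are $c,h_0>0$, depending only on $m$, $M$ and the $\xi_i$, and for each $h\le h_0$ a smooth function $f_h$ with $|f_h|\le1$, such that*
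$$\liminf_{n\to\infty}\mathcal A_n(f_h)-\pi(f_h)\ge ch\quad\text{a.s.}$$
*This holds for every lagged rule. If $\sigma=0$, it holds for every rule, so $\mathfrak b(h)\ge ch$.*

2. *Suppose that $d_0$ orthonormal directions satisfy this hypothesis with $\sigma=0$, and let $x\in\mathbb R^{d_0}$ collect their coordinates. Let $\bar h_n=\frac1n\sum_{k\le n}\Delta t_k$. For small $h$ and every rule,*
$$\liminf_{n\to\infty}\frac{\mathcal A_n(|x|^2)-\pi(|x|^2)}{d_0\bar h_n/2}\ge1-\frac{3(M-m)}{m\sqrt{2d_0}}-Ch\quad\text{a.s.},$$
*where $C$ depends only on $d_0$, $m$ and $M$.*

With a constant step $\bar h$, each coordinate of $x$ has stationary variance $1/(1-\bar h/2)$. The denominator in part 2 is therefore the leading bias of plain SGLD at the same mean stepsize.

## 5 Examples

### 5.1 Motivational Examples

**Two minibatches in one dimension.** Take $U=x^2/2$ and $G_\pm=x\pm\sigma$ with $\sigma>0$. Every lagged rule has bias at least $ch$. But (H+) holds, so rules that see the current minibatch reach every order. Stage 1 gives

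$$u_{1,\pm}=\pm\frac{(m+M)(1+\sigma^2)}{4\sigma}\,x .$$

This correction favours the longer step for the minibatch with the *larger* gradient norm. The decreasing $\psi$ used in [1] does the opposite.

**Three minibatches in any dimension.** Let $\nabla U$ satisfy (A). Put $\Lambda=\operatorname{diag}(1,\dots,d)$ and take the gradient fields $X_1=\mathbf 1$, $X_2=\Lambda\theta$ and $X_3=-X_1-X_2$. The noise has rank at most two. Its brackets include the constant fields $\Lambda^j\mathbf 1$ for $j<d$, which form a Vandermonde basis. So (H+) holds.

### 5.2 Bayesian Logistic Regression

Take a standard Gaussian prior and distinct nonzero signed feature vectors $z_1,\dots,z_N$, so that

$$U(\theta)=\tfrac12|\theta|^2+\sum_j\log\big(1+e^{-\langle z_j,\theta\rangle}\big).$$

The minibatches are all subsets of a fixed size $n_b$, with $1\le n_b<N$.

**Corollary.** *If the $z_j$ do not span $\mathbb R^d$, then $\mathfrak b(h)=\Theta(h)$. If they span $\mathbb R^d$ and $N>d$, then $\mathfrak b(h)=O(h^p)$ for every $p$.*

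For features in general position, the optimal order is thus one when $N<d$ and infinite when $N>d$. The proof is in Appendix A.

### 5.3 Bayesian Neural Networks

Consider a softmax classifier with a centred isotropic Gaussian prior. Rescaling $\theta$ and $h$ makes the prior standard. Adding one number to all the output weights that leave a hidden unit shifts all logits equally, so it changes no likelihood term [17]. Each unit of the last hidden layer therefore supplies a direction with $\sigma=0$, and these directions are orthogonal.

By Theorem 2, no monitor function gives total variation bias $o(h)$ for the posterior over the weights. The experiments in [1] use width $1200$, $m=0.5$ and $M=2$. For these values and the Gaussian prior, no rule removes as much as $19\%$ of the leading bias of $|x|^2$, compared with plain SGLD at the same mean stepsize.

## 6 Conclusion

The bound $O(h)$ of [1] has the optimal order over all stepsize rules when some direction feels only a Gaussian prior. Under (A) and (H), the same update and weights admit every order.

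## 7 Limitations and Future Work

The two theorems do not cover all models. In particular, we do not settle networks with horseshoe priors, or noise fields with only nonlinear conserved quantities.

Theorem 1 concerns the attainable order, and we make no claim about practical speed. Its constants depend on $p$, the dimension and the data. It assumes more smoothness and more access to the model than [8]. Under (H) alone, constructing the rule also requires solving integral equations.

Theorem 2 concerns the estimator (2) at small $h$, and says nothing against the stability benefits of adaptation at large steps. The softmax directions affect the law of the weights but not the predictions.

## A Details of the Examples

Write $s_j(\theta)=1/(1+e^{\langle z_j,\theta\rangle})$.

**Lemma 3.** *Suppose that the components of the noise fields are polynomials in $s_1,\dots,s_N$. If $D$ is nonzero at one point, then (H) holds.*

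*Proof.* Polynomials in the $s_j$ are closed under differentiation, so $D$ is one, of degree $r$ say. Then $F=D\prod_js_j^{-r}$ has the form $\sum_{l=1}^Lc_le^{\langle\lambda_l,\theta\rangle}$, with $c_l\ne0$ and distinct $\lambda_l$. On $B(x,1)$ we have $|F|\le Ce^{C|x|}D$.

Choose a unit vector $v$ for which the numbers $\langle\lambda_l,v\rangle$ are distinct. Inverting a Vandermonde matrix gives

$$\max_{0\le j<L}|\partial_v^jF|\ge\mu:=ce^{-C|x|}\quad\text{on }B(x,1).$$

By Rolle's theorem, a nonzero real exponential sum with at most $L+1$ terms has at most $L$ zeros. So on a line parallel to $v$, each set $\{|\partial_v^jF|\ge\mu\}$ is a union of at most $2L+1$ intervals.

The one-dimensional sublevel estimate [18] states that if $j\ge1$ and $|F^{(j)}|\ge\mu$ on an interval, then the part of that interval where $|F|\le t$ has length at most $C_j(t/\mu)^{1/j}$. For $t<\mu$, the index $j=0$ contributes nothing. Fubini's theorem gives

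$$\operatorname{vol}\{y\in B(x,1):|F(y)|\le t\}\le C(t/\mu)^{1/L}.$$

This is trivial for $t\ge\mu$, and (H) follows. ∎

*Proof of the Corollary.* Here $G_i=\theta-\frac N{n_b}\sum_{j\in i}s_jz_j$, so (A) holds. If a unit vector $v$ is orthogonal to all the $z_j$, the first parts of Theorems 1 and 2 give $\mathfrak b(h)=\Theta(h)$.

Now let the $z_j$ span $\mathbb R^d$, with $N>d$, and take $\mathcal Y=\{X_i\}$. Fix a nontrivial relation $\sum_j\alpha_jz_j=0$.

If $D(\theta)=0$, some unit vector $v$ is orthogonal to all the $X_i(\theta)$. Comparing minibatches that differ in one example shows that $s_j(\theta)\langle v,z_j\rangle$ does not depend on $j$. The common value is nonzero because the $z_j$ span. Pairing the relation with $v$ gives

$$\sum_j\alpha_j\big(1+e^{\langle z_j,\theta\rangle}\big)=0.$$

Distinct exponentials are linearly independent, so this fails for some $\theta$. Lemma 3 and Theorem 1 finish the proof. ∎

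## B Proofs of the Theoretical Results

Order-by-order cancellation goes back to the expansions of [11] and the modified equations of [9]. Solving an underdetermined linear equation by a differential operator is an idea of Gromov [15]. Lie brackets of gradient fields were used to study conservation laws of training in [16]. The contraction in Lemma 2 follows [13], and the telescoping in Theorem 2 follows [12].

### B.1 Proof of Lemma 1

**Step 1: fields spanned by brackets.** Let $J=\sum_{Y\in\mathcal Y}c_YY$ with $c_Y\in\mathcal E$. Then $\nabla^\dagger\!\cdot J=\sum_YY^\dagger c_Y$. As an operator, each $Y$ is a linear combination of nonempty products of the $X_i$. So $Y^\dagger$ is a combination of products that begin with some $X_i^\dagger$. Collecting terms gives

$$\nabla^\dagger\!\cdot J=\mathbb E_iX_i^\dagger u_i,\qquad u_i\in\mathcal E.$$

Since $\mathbb E_iX_i=0$, we may subtract $\mathbb E_iu_i$ from each $u_i$.

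Under (H+) we have $1/D\in\mathcal E$. Every $J\in\mathcal E$ then has the above form, with $c_Y=D^{-1}Y^\top\operatorname{adj}(\Sigma)J$. This proves the last assertion. Under (H), we use the ellipticity of $\mathcal B$ on the set where $D$ is small.

**Step 2: a parametrix.** We have $\mathcal B=\frac12\Delta^2+\sum_{1\le|\alpha|\le3}b_\alpha\partial^\alpha$ with $b_\alpha\in\mathcal E$.

Let $\Gamma$ be the radial fundamental solution of $\frac12\Delta^2$, multiplied by a smooth cutoff that is supported in $B(0,1)$ and equals one near $0$. Then $\frac12\Delta^2\Gamma$ is the Dirac mass plus a function in $C_c^\infty$. Also $|\partial^\alpha\Gamma(z)|\le C|z|^{1-d}$ for $|\alpha|\le3$.

For a vector field $g$, set $\eta_g=\nabla^\dagger\!\cdot(\Gamma*g)$. Because the $\partial_j^\dagger$ commute,

$$\mathcal B^\dagger\eta_g=\nabla^\dagger\!\cdot\big[(\tfrac12\Delta^2+Q)(\Gamma*g)\big]=\nabla^\dagger\!\cdot(g+Rg).$$

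Here $Q$ is a matrix differential operator of order at most three with coefficients in $\mathcal E$, and $Rg=(\frac12\Delta^2+Q)(\Gamma*g)-g$. Hence

$$|Rg(x)|+|\eta_g(x)|\le Ce^{C|x|}\int_{B(x,1)}|x-y|^{1-d}|g(y)|\,dy.\tag{9}$$

**Step 3: a contraction.** Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For large $T$, set $\chi=\chi_0(e^{T\sqrt V}D)$. Both $\chi$ and $(1-\chi)/D$, extended by zero where $D=0$, lie in $\mathcal E$.

Let $E_x=\{y\in B(x,1):\chi(y)\ne0\}$. Since $V(y)\ge V(x)/4$ on $B(x,1)$, condition (H) gives

$$\operatorname{vol}E_x\le Ce^{C|x|}e^{-\gamma T\sqrt{V(x)}/2},$$

with $C$ independent of $T$. Comparison with the ball of equal volume centred at $x$ gives

$$\int_{E_x}|x-y|^{1-d}\,dy\le C(\operatorname{vol}E_x)^{1/d}.$$

Choose $\lambda\ge0$ such that $\|J\|_*:=\sup_xe^{-\lambda|x|}|J(x)|$ is finite. Given $\epsilon'\in(0,\frac12]$, estimate (9) shows that for large $T$ every continuous field $J'$ satisfies

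$$\sup_x\big(|R(\chi J')|+|\eta_{\chi J'}|\big)\le\epsilon'\|J'\|_* .$$

By the contraction principle, the equation

$$J'=J-R(\chi J')\tag{10}$$

has a continuous solution with $\|J'\|_*\le2\|J\|_*$. Put $\eta=\eta_{\chi J'}$. For small $\epsilon'$ we have $|\eta|\le\epsilon$.

**Step 4: regularity.** The Fourier transform of $\Gamma$ is $O((1+|\xi|)^{-4})$, so convolution with $\Gamma$ gains four Sobolev derivatives. Thus $R$ gains one. As $\Gamma$ is supported in the unit ball, (10) gives, for each integer $s\ge0$,

$$\|J'\|_{H^{s+1}(B(x,1))}\le C_se^{C_s|x|}\big(1+\|J'\|_{H^s(B(x,3))}\big).$$

Induction and Sobolev embedding show that $J'\in\mathcal E$, and hence $\eta\in\mathcal E$. By (10),

$$\nabla^\dagger\!\cdot J=\mathcal B^\dagger\eta+\nabla^\dagger\!\cdot\big((1-\chi)J'\big).$$

Step 1 applies to the last term, with $c_Y=\frac{1-\chi}DY^\top\operatorname{adj}(\Sigma)J'$. ∎

### B.2 Proof of Lemma 2

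**Step 1: drift.** Given $(\theta,i)$, the mean step differs by $O(h^{3/2})$ from a number in $[mh,Mh]$ that does not depend on $i$. Expanding $|\theta_1|^2$ and using $|G_i|^2\le CV$ gives, for small $h$,

$$PV\le(1-amh)V+Ch.$$

With $\ell=\lceil1/h\rceil$ and $\lambda=e^{-am}$, it follows that $P^\ell V\le\lambda V+C_0$ and $\sup_kP^kV\le CV$. Put $R_0=4C_0/(1-\lambda)$.

**Step 2: overlap.** Let $V(x)\le R_0$. Define an auxiliary chain by $Y_0=x$ and

$$Y_{k+1}=Y_k-\frac{Y_k}{\ell-k}+\sqrt{2t_k}\,\varepsilon_{k+1},\qquad0\le k<\ell.$$

The minibatch and the step $t_k$ are drawn by the given rule at $Y_k$, except that $t_{\ell-1}=Mh$. Then $Y_\ell$ has the law $\mu_0=N(0,2MhI)$, whatever $x$ is.

For $k<\ell$, the process $Y_k/(\ell-k)$ is a martingale, and

$$\mathbb E\Big|\frac{Y_k}{\ell-k}\Big|^2\le\frac{R_0}{\ell^2}+2dMh\sum_{j\ge\ell-k}\frac1{j^2}\le\frac{R_0}{\ell^2}+\frac{4dMh}{\ell-k}.$$

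In particular $\mathbb E|Y_k|^2\le C$. Compare the path laws of the two chains, including minibatches and steps. The chain rule and data processing for relative entropy give

$$\mathrm{KL}\big(\mu_0\,\|\,P^\ell(x,\cdot)\big)\le\log\frac2\kappa+\sum_{k<\ell}\mathbb E\frac{|t_kG_{i_k}(Y_k)-Y_k/(\ell-k)|^2}{4t_k}\le C+\frac{2dM}m\log\ell.$$

If $q^0$ is constant, use instead the displacement $-x/\ell$ at each step, and independent stepsizes drawn with probability $q^0$. The terminal law $\mu_0$ again does not depend on $x$. Each Gaussian and each coin now contributes $O(h)$, so the relative entropy is at most $C$.

In both cases the relative entropy is at most $C+\frac12\log(1/\delta)$. If $\mu_0(E)\ge\frac12$, it is at least $\frac12\log(1/P^\ell(x,E))-\log2$. Hence $P^\ell(x,E)\ge\delta':=c\delta$.

For any set $E$, either $E$ or its complement has $\mu_0$-measure at least $\frac12$. Therefore

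$$\|P^\ell(x,\cdot)-P^\ell(y,\cdot)\|\le2(1-\delta')\quad\text{if }V(x),V(y)\le R_0.$$

**Step 3: contraction.** Put $\omega=\delta'/(2C_0)$ and $S=V(x)+V(y)$. In the norm $\int(1+\omega V)\,d|\mu|$, the distance between $P^\ell(x,\cdot)$ and $P^\ell(y,\cdot)$ is at most

$$2-\delta'+\lambda\omega S\quad\text{if }S\le R_0,\qquad\quad 2+\tfrac{1+\lambda}2\omega S\quad\text{if }S>R_0.$$

Both bounds are at most $(1-c\delta)(2+\omega S)$. Integrating over the positive and negative parts of a measure of mass zero shows that $P^\ell$ contracts its norm by the factor $1-c\delta$. This gives (7), and a unique invariant law with $\nu_h(V)\le C$.

**Step 4: averages.** Let $W_k=(\Delta t_k/h)(f(\theta_k)-\pi_h(f))$ and $F=\widetilde P(f-\pi_h(f))$. Both are bounded by $2M$, and $\nu_h(F)=0$. For $j<k$, (7) gives

$$|\mathbb EW_jW_k|\le2M\,\mathbb E|P^{k-j-1}F(\theta_j)|\le CV(\theta_0)e^{-c\delta h(k-j)}.$$

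Thus $\mathbb E(\sum_{k\le n}W_k)^2\le CnV(\theta_0)/(\delta h)$. Since $\sum_{k\le n}\Delta t_k\ge nmh$, (8) follows. Almost sure convergence follows from Borel–Cantelli along the squares and the boundedness of the $W_k$. ∎

### B.3 Proof of Theorem 1

**Step 1: expansion of one step.** For $r\in\mathcal E$, every $k$ and small $t$, we claim that

$$\Big\|(r\pi)P_{i,t}-\sum_{j=0}^kt^j(A_{j,i}^\dagger r)\pi\Big\|_V\le Ct^{k+1}.\tag{11}$$

Dissipativity gives $U\ge c|\theta|^2-C$, so every derivative of the density $\rho=r\pi$ has Gaussian decay. For small $t$, the map $\Phi_t=\mathrm{id}-tG_i$ is a diffeomorphism with $\|(\nabla\Phi_t)^{-1}\|\le2$, and $1+|\Phi_t(\theta)|$ is comparable to $1+|\theta|$.

The image density is $\rho_t=(\rho/\det\nabla\Phi_t)\circ\Phi_t^{-1}$. By the chain rule, each of its derivatives in time and space has Gaussian decay, uniformly in $t$.

The measure $(r\pi)P_{i,t}$ has density $e^{t\Delta}\rho_t$. Its $j$th time derivative is $e^{t\Delta}(\Delta+\partial_t)^j\rho_t$, which is bounded in $\|\cdot\|_V$. Taylor's theorem gives (11), with the coefficients identified by testing against $C_c^\infty$.

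**Step 2: an almost invariant measure.** Take the rule of depth $K$, and put $\tilde\nu=\nu\pi$. This measure may be signed.

The functions $r_i^s$ differ from their values at $h=0$ by at most $Che^{C|\theta|}$. For small $c$ and $h$, the first case of (6) therefore applies on the ball $|\theta|\le c\log(1/h)$. Outside this ball, $|\nu q_i-r_i^M|\le Ce^{C|\theta|}$. By the Gaussian decay of $\pi$, the norm $\|(\nu q_i-r_i^M)\pi\|_V$ is smaller than every power of $h$.

Up to errors of that size,

$$\tilde\nu P=\mathbb E_i\sum_{s\in\{m,M\}}(r_i^s\pi)P_{i,sh},\qquad\tilde\nu\widetilde P=\mathbb E_i\sum_{s\in\{m,M\}}s\,(r_i^s\pi)P_{i,sh}.$$

The equations (4) hold through order $h^K$. Applying (11) to each of the finitely many coefficients of $r_i^s$ yields

$$\|\tilde\nu P-\tilde\nu\|_V\le Ch^{K+2},\qquad\|\tilde\nu\widetilde P-\pi\|\le Ch^{K+1}.$$

**Step 3: the bias.** Let $Z$ be the total mass of $\tilde\nu$. By (7),

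$$\|\tilde\nu-Z\nu_h\|\le\sum_{k\ge0}\|(\tilde\nu P-\tilde\nu)P^k\|\le Ch^{K+1}/\delta.$$

Hence $\|Z\nu_h\widetilde P-\pi\|\le Ch^{K+1}/\delta$. The measure $Z\nu_h\widetilde P$ is a multiple of $\pi_h$, and its mass differs from one by at most the same bound. Therefore

$$\|\pi_h-\pi\|\le Ch^{K+1}/\delta.$$

At depth $0$, $q^0$ is constant and $\delta=1$, which proves part 1. Any $K\ge p+4dM/m$ proves part 2.

**Step 4: part 3.** Under (H+), Lemma 1 lets us take $\eta\equiv\frac{m+M}2$. Then $q^0=m/(m+M)$ is constant, and (8) with $\delta=1$ gives the mean square bound.

To simulate the rule, put $\omega=\sqrt h/\kappa$. With probability $1-\omega$, toss a coin of bias $q^0$. Otherwise compute $q_i$, and toss a coin of bias $q^0+(q_i-q^0)/\omega$, which lies in $[0,1]$. The overall bias is $q_i$. By Lemma 1 and induction on the stage, computing $q_i$ needs only finitely many derivatives of the $G_j$ at the current point. ∎

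### B.4 Proof of Theorem 2

**Part 1.** Since $\partial_vU=x$, the law of $x$ under $\pi$ is $N(0,1)$. Condition on the past and on $t=\Delta t_{n+1}$. If the rule is lagged, or if $\sigma=0$, then $x_{n+1}$ is drawn from the kernel

$$P_t\phi(x)=\mathbb E_i\,(e^{t\partial^2}\phi)\big((1-t)x-t\xi_i\big).$$

For $\phi\in C_c^\infty(\mathbb R)$ and $t\le\frac12$, the functions $e^{t\partial^2}\phi$ are bounded in Schwartz space. So Taylor expansion in $t$ is uniform in $x$, and

$$tP_t\mathcal L\phi-(P_t\phi-\phi)=t^2\mathcal B\phi+O(t^3).\tag{12}$$

On functions of $x$ we have $\mathcal L=\partial^2-x\partial$ and $A_2=\frac12(\partial^4-2x\partial^3+(x^2+\sigma^2)\partial^2)$. A direct computation gives

$$\mathcal B=\tfrac12\big(\mathcal L^2-\mathcal L-(1+\sigma^2)\partial^2\big).$$

The monic Hermite polynomials satisfy $\mathcal LH_k=-kH_k$ and $H_k''=k(k-1)H_{k-2}$. Hence

$$\mathcal BH_k=\tfrac k2\big[(k+1)H_k-(1+\sigma^2)(k-1)H_{k-2}\big].$$

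By induction, $H_{2j}-(1+\sigma^2)^j/(2j+1)$ is the image under $\mathcal B$ of a polynomial.

Take $K=\lceil3M/m\rceil$ and $Q=x^{2K}/(2K-1)!!$. Then $Q\ge0$ and $\pi(Q)=1$. The Hermite expansion $Q=1+KH_2+\cdots$ has only even terms and nonnegative coefficients. So there is a polynomial $\phi$ with

$$\mathcal B\phi=\lambda-Q,\qquad\lambda\ge1+K/3.$$

It follows that

$$\pi\big(\min\{m\mathcal B\phi,M\mathcal B\phi\}\big)\ge m\lambda-M\ge m>0.$$

Multiply $\phi$ by a smooth cutoff at a large radius. By dominated convergence the left side stays positive, so we may assume $\phi\in C_c^\infty$. Choose $g\in C_c^\infty$ with $g\le\min\{m\mathcal B\phi,M\mathcal B\phi\}$ and $\pi(g)>0$.

Set $f_h=\mathcal L\phi-hg$, so that $\pi(f_h)=-h\pi(g)$. For every $x$ and every $t\in[mh,Mh]$, (12) gives

$$tP_tf_h-(P_t\phi-\phi)=t(t\mathcal B\phi-hg)+O(h^3)\ge-Ch^3.$$

Thus the bounded variables $\Delta t_{k+1}f_h(x_{k+1})-\phi(x_{k+1})+\phi(x_k)$ have conditional means at least $-Ch^3$. Sum over $k<n$, divide by $\sum_{k\le n}\Delta t_k\ge nmh$, and apply the martingale strong law. This gives $\liminf_n\mathcal A_n(f_h)\ge-Ch^2$ almost surely, and so

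$$\liminf_n\mathcal A_n(f_h)-\pi(f_h)\ge h\pi(g)-Ch^2.$$

The functions $f_h$ are uniformly bounded, so dividing by a constant proves the claim. The bound on $\mathfrak b(h)$ follows from Fatou's lemma.

**Part 2.** Now $x_{n+1}=(1-t)x_n+\sqrt{2t}\,\varepsilon$ in $\mathbb R^{d_0}$, with $\varepsilon$ standard Gaussian given the past and $t$. For small $h$ we have $P_t|x|^8\le(1-ch)|x|^8+Ch$. So the eighth moments are bounded, and the martingale strong law applies to polynomials of degree at most four.

For $y=|x|^2-d_0$, direct computation gives

$$\begin{aligned}
P_ty-y&=-2ty+t^2|x|^2,\\
(P_t-1)(y^2+4y)&=t(8d_0-4y^2)+O\big(t^2(1+y^2)\big),\\
tP_ty&=-\tfrac12(P_ty-y)+\tfrac12t^2(d_0-3y)+t^3|x|^2.
\end{aligned}$$

Write $\langle F\rangle_n$ for the average of $F(\Delta t_{k+1},x_k)$ over $k<n$, with weights $\Delta t_{k+1}$. The following bounds hold up to terms that tend to zero almost surely.

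Summing the second identity gives $\langle y^2\rangle_n\le2d_0+Ch$. Summing the first then gives $|\langle y\rangle_n|\le Ch$. Since $|t-\frac{m+M}2h|\le\frac{M-m}2h$, Cauchy–Schwarz yields

$$\langle ty\rangle_n\le\tfrac{M-m}2h\sqrt{2d_0}+Ch^2,\qquad\langle t\rangle_n\ge\bar h_n.$$

Summing the third identity therefore gives

$$\mathcal A_n(y)\ge\tfrac12d_0\bar h_n-\tfrac34(M-m)h\sqrt{2d_0}-Ch^2.$$

Dividing by $d_0\bar h_n/2$ and using $\bar h_n\ge mh$ completes the proof. ∎
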